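\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{One sample decides whether replay can increase forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replaying old samples is a standard defense against forgetting, yet it can increase forgetting even for two noiseless linear tasks with a common solution. Mahdaviyeh et al.\ (2025), who discovered this, asked for necessary and sufficient conditions under which replay is always benign. We answer this question for two tasks, exactly and in every dimension. For randomly chosen samples, a single sample decides: if replaying one sample is harmless in expectation for every target, then expected forgetting is non-increasing in the number of replayed samples for every target. Whether this happens is given by the sign of a one-dimensional integral of the principal angles between the tasks. We also compute the whole forgetting curve for every pair of tasks and every target, which gives an exact finite-sample formula for the risk of ridge and minimum-norm regression under any Gaussian covariance. For adversarial samples and an isotropic random target, replay is always benign exactly when the nonzero principal angles fit in a window of width $\pi/4$. Finally, we give an explicit replay weight that makes random replay benign for any pair of tasks.
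\end{abstract}

\section{Introduction}
A learner that is trained on one task after another tends to lose what it learned earlier \citep{mccloskey}. A simple and effective remedy is to keep a few old samples and train on them together with each new task \citep{chaudhry}. It is natural to expect that this can only help, and that more replay helps more.

\citet{mahdaviyeh} showed that both expectations are wrong in the continual linear regression model of \citet{evron}. They constructed a family of task pairs for which random replay increases expected forgetting, and they gave sufficient conditions for replay to be harmless. They left three related problems open: to find necessary and sufficient conditions for benign replay, to find a method for recognizing the tasks on which replay is harmful, and to describe in general when replay raises or lowers forgetting.

We solve these problems for two tasks. Our main result, Theorem~\ref{thm:one}, is a dichotomy. For any pair of tasks, either the first random replay sample already increases expected forgetting for some target, or no further sample ever does so for any target. The two cases are separated by an explicit integral that can be computed from one singular value decomposition. This may be surprising, since risk curves of interpolating estimators often fall before they rise \citep{hastie,nakkiran}.

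Our second result, Theorem~\ref{thm:curve}, gives the expected forgetting for every target and every number of replay samples as an explicit double integral, with no error term and no assumption on the angles. We complete the picture by characterizing benign replay when the samples are adversarial (Theorem~\ref{thm:worst}), and by showing how much the replay loss should be down-weighted to remove the harm (Proposition~\ref{prop:weight}).

The results on random replay also apply to one step of a longer task sequence when the replayed inputs are Gaussian. They do not describe the accumulated effect of replaying at many steps.

\section{Background and Setup}
\subsection{Background}
\citet{evron} expressed two-task forgetting without replay through the principal angles between the task subspaces, and showed that the angle $\pi/4$ is the worst. \citet{mahdaviyeh} added replay to this model. Their harmful example has one small angle, and its other angles equal $\pi/2$. In the positive direction, they showed that if all angles between the null spaces are at least $\pi/4$, then replay does not increase forgetting averaged over an isotropic target. We use their average case model throughout.

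\subsection{General Setup}
There are two tasks $(X_1,y_1)$ and $(X_2,y_2)$ with inputs in $\R^d$.

\begin{assumption}[Realizability]
There is a \emph{target} $w^*\in\R^d$ with $y_t=X_tw^*$ for $t=1,2$.
\end{assumption}

\paragraph{Projections.}
Let $\Pi_t$ be the orthogonal projection onto the row span of $X_t$, and let $P_t=I-\Pi_t$. The relationship between the tasks enters through
\[
C=P_2\Pi_1P_2 .
\]
Let $c_1\le\dots\le c_p$ be the positive eigenvalues of $C$, with orthonormal eigenvectors $v_1,\dots,v_p$. We assume $p\ge1$, since otherwise nothing can be forgotten. Write $c_j=\sin^2\theta_j$ with $\theta_j\in(0,\pi/2]$. The $\theta_j$ are the nonzero principal angles between the task subspaces, where $\pi/2$ is counted once for each dimension of the first subspace that is orthogonal to the second.

\paragraph{Learning Procedure.}
Starting from $w_0=0$, the learner moves to the closest point $w_t$ that fits task $t$. This is the limit of gradient descent on the squared loss. Without replay, the final parameter error is
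\[
\beta=w^*-w_2=P_2P_1w^*,\qquad \beta_j=v_j^\top\beta .
\]
Since $P_2P_1P_2=P_2-C$, the target $w^*=P_1v_j$ gives $\beta=(1-c_j)v_j$. Thus the coordinates $\beta_j$ with $c_j<1$ can take any values, and those with $c_j=1$ vanish.

\paragraph{Replay.}
Given samples $x_1,\dots,x_m$ in the subspace of the first task, the learner instead returns
\[
\tilde w=\arg\min\Big\{\|w-w_1\|^2+\frac1\lambda\sum_{a=1}^m\big(x_a^\top w-x_a^\top w^*\big)^2\;:\;X_2w=y_2\Big\}.
\]
For $\lambda=0$ the samples are imposed as constraints. This is \emph{standard replay}, the rule studied by \citet{mahdaviyeh}. We call the case $\lambda>0$ \emph{weighted replay}. In \emph{random replay}, the $x_a$ are independent with law $\N(0,\Pi_1)$. This is what results from picking $m$ of the first task's Gaussian training samples at random. Their scale is irrelevant when $\lambda=0$.

\begin{definition}[Forgetting]
The forgetting of $w$ is its test error on the first task, $\|\Pi_1(w-w^*)\|^2$. We write $F(m)$ for the expected forgetting of $\tilde w$ under random replay of $m$ samples. In particular, $F(0)=\sum_jc_j\beta_j^2$ is the forgetting without replay.
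\end{definition}

Appendix~\ref{app:reduction} shows that
\begin{equation}\label{eq:decomp}
F(m)=\sum_{i=1}^p c_i\beta_i^2\,A_i(m),
\end{equation}
where the \emph{amplification factor} $A_i(m)$ does not depend on the target. We have $A_i(0)=1$, and for standard replay $A_i(m)=0$ once $m\ge p$.

\section{The Angles Between Tasks Determine When Replay Increases Forgetting}
We start with adversarial samples, where a short argument gives a complete answer. We then turn to random samples.

\subsection{Worst Case: A Window of Width $\pi/4$}
\begin{theorem}[Worst case replay]\label{thm:worst}
Consider standard replay of an arbitrary finite set of samples from the subspace of the first task.
\begin{enumerate}
\item[(a)] No replay set increases forgetting for any target if and only if the angles $\theta_j<\pi/2$ are all equal and $c_p\le2c_1$.
\item[(b)] No replay set increases forgetting averaged over $w^*\sim\N(0,I)$ if and only if $\theta_p-\theta_1\le\pi/4$.
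\end{enumerate}
\end{theorem}

The sufficient condition of \citet{mahdaviyeh} corresponds to the window $[\pi/4,\pi/2]$. Part (b) shows that only the width of the window matters, and that this width is optimal. The reason is that one replay sample can merge the two extreme angles into a single angle $\pi/4$. The proof is in Appendix~\ref{app:worst}.

\subsection{Average Case: One Sample Decides}
Let $\Lambda_*=(c_1,c_1,c_1,c_2,\dots,c_p)$ be the list of eigenvalues with two extra copies of the smallest one. Define
\begin{equation}\label{eq:test}
H_*=\frac14\int_0^\infty t\,\prod_{\ell\in\Lambda_*}(1+t\ell)^{-1/2}\sum_{\ell\in\Lambda_*}\frac{\ell\,(2c_1-\ell)}{1+t\ell}\,dt .
\end{equation}

\begin{theorem}[One sample decides]\label{thm:one}
For standard random replay and any pair of tasks, the following are equivalent.
\begin{enumerate}
\item[(i)] $F(m+1)\le F(m)$ for every $m\ge0$ and every target.
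\item[(ii)] $F(m)\le F(0)$ for every $m\ge0$ and every target.
\item[(iii)] $F(1)\le F(0)$ for every target.
\item[(iv)] $H_*\ge0$.
\end{enumerate}
When they hold, $F(m)\le(1-mH_*)F(0)$ for all $m<p$.
\end{theorem}

The proof is in Appendix~\ref{app:one}, and we give an overview here. A natural attempt is to add the samples one at a time and apply the one-sample test to the problem that remains. This fails, because an unlucky draw can leave behind a problem that does not pass the test (Section~\ref{sec:spread}).

Instead, we fix the direction $v_1$ and take orthogonal combinations of the $m$ samples so that only one of them has a component along $v_1$. This turns replay of $m$ samples into replay of one sample for a new, random list of eigenvalues. Each of the other $m-1$ samples removes one eigenvalue from the list, lowers the rest, and contributes one more copy of $c_1$. Every entry of the list therefore moves down towards $c_1$, and we show that such a move preserves the test. This handles $v_1$. To transfer the conclusion to the other directions, we compute the density of a quadratic form exactly and prove that it has a monotone likelihood ratio in $m$.

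\subsection{Average Case: The Exact Forgetting Curve}
When the test fails, the effect of replay depends on the target and on $m$. The next theorem determines it. Let $e^{(i)}_k$ and $e_k^{(ij)}$ be the coefficients of $t^k$ in
\[
e^{\lambda t}\prod_{l\ne i}(1+tc_l)\qquad\text{and}\qquad e^{\lambda t}\prod_{l\ne i,j}(1+tc_l),
\]
respectively. For $\lambda=0$ these are elementary symmetric polynomials. Put $q_j=1+2sc_j+\delta^2c_j^2$.

\begin{theorem}[Exact forgetting curve]\label{thm:curve}
Suppose that $\lambda>0$, or that $\lambda=0$ and $m<p$. For $m\ge2$,
\begin{multline}\label{eq:curve}
A_i(m)=(m-1)\int_0^\infty\delta^{m-2}\int_\delta^\infty\frac{e^{-\lambda s}}{q_i\sqrt{q_1\cdots q_p}}\\
\times\Big[\lambda e^{(i)}_{m-1}(1+c_is)+\sum_{j\ne i}c_je^{(ij)}_{m-1}\frac{1+(c_i+c_j)s+c_ic_j\delta^2}{q_j}\Big]ds\,d\delta .
\end{multline}
For $m=1$, $A_i(1)$ is the inner integral at $\delta=0$. Moreover, $A_1(m)\ge\dots\ge A_p(m)$.
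\end{theorem}

By \eqref{eq:decomp}, replay of $m$ samples increases expected forgetting exactly for the targets with $\sum_ic_i\beta_i^2(A_i(m)-1)>0$. The harmed directions are always those with the smallest angles. For an isotropic target, replace $\beta_i^2$ by $1-c_i$. The proof is in Appendix~\ref{app:curve}.

\begin{remark}\label{rem:general}
The proofs for random replay use only that the replayed inputs have a law $\N(0,\Sigma)$ and that forgetting is $(w-w^*)^\top\Sigma(w-w^*)$. They hold for any covariance $\Sigma$ and any earlier history that is independent of the replayed inputs. One takes $C=P\Sigma P$, where $P$ projects onto the null space of the current task, and reads ``every target'' as ``every $\beta$ in that null space''.

In particular, \eqref{eq:decomp} and \eqref{eq:curve} give the exact excess risk of ridge regression with Gaussian covariates of covariance $C$. Independent label noise of variance $\sigma^2$ adds $\sigma^2(A_0(m)-1)$, where $A_0$ is given by \eqref{eq:curve} for an extra eigenvalue $c_0=0$.
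\end{remark}

\subsection{Making Replay Benign}
The test has a simple approximation, which extends to weighted replay. Let
\[
\tau_1=\tr C+2c_1,\qquad \tau_2=\tr C^2+2c_1^2,\qquad \bar c=\frac{\tau_2}{\tau_1+\lambda},\qquad r=\frac{\tau_1+\lambda}{c_p}.
\]

\begin{proposition}\label{prop:weight}
Let $\lambda\ge0$. If $\bar c\le2c_1$, then $F(m)\le F(0)$ for every $m$ and every target. If $(1-4/r)\,\bar c>2c_1$, then $F(1)>F(0)$ for some target.
\end{proposition}

For tasks with large effective rank $r$, the boundary between benign and harmful standard replay is therefore
\[
\sin^2\theta_1=\Big(\frac12+O(1/r)\Big)\frac{\sum_j\sin^4\theta_j}{\sum_j\sin^2\theta_j}.
\]
For any pair of tasks, every $\lambda\ge\max\{0,\tau_2/(2c_1)-\tau_1\}$ makes replay benign for all targets and all $m$ at once. The first term in this threshold is optimal up to the factor $1-4/r$. The proof is in Appendix~\ref{app:weight}.

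\section{Examples}
\subsection{Equal angles and one small angle}
If all angles are equal and $\lambda=0$, then \eqref{eq:test} and \eqref{eq:curve} are beta integrals. They give $H_*=1/p$ and $A_i(m)=1-m/p$. So the last bound in Theorem~\ref{thm:one} can hold with equality.

The construction of \citet{mahdaviyeh} has $c_1=c<1/4$ and $c_2=\dots=c_p=1$. Their proof of harm applies in a range with $m<p/15$. Equation~\eqref{eq:phi} below gives $A_1(m)=\E[(1+\xi)/(1+c\xi)^2]$, where $\xi$ is a ratio of independent $\chi^2_m$ and $\chi^2_{p-m}$ variables. As $p\to\infty$ with $m/p\to a\in(0,1)$, bounded convergence gives
\[
A_1(m)\to\frac{1-a}{(1-a+ca)^2}.
\]
This exceeds one exactly when $a<(1-2c)/(1-c)^2$. For $c=0.16$, replay stays harmful until the samples span about $96\%$ of the first task.

\subsection{Benign tasks with very unequal angles}\label{sec:spread}
Let $c_1=\dots=c_{p-1}=c$ and $c_p=Lc$. For $\lambda=0$, the condition $\bar c\le2c_1$ reads $L\le1+\sqrt{p+2}$. So random replay can be monotone for every target while $c_p/c_1$ is arbitrarily large. For large $L$, a replay set spanning $v_2,\dots,v_{p-1}$ leaves only the eigenvalues $c$ and $Lc$, which fail the test. This is the obstacle to a proof by induction on the samples.

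\subsection{A distributional assumption is necessary}
Let the projected inputs be uniform on the four points $8e_1$, $e_2$ and $e_3\pm\epsilon(e_1+e_2)$ in $\R^3$. Measure forgetting by their second moment matrix, which is $\diag(16,\frac14,\frac12)+O(\epsilon^2)$. As $\epsilon\to0$, the quadratic form $\beta\mapsto F(1)$ tends to $\diag(12,\frac3{16},\frac14)$. So for small $\epsilon>0$, one sample helps for every $\beta\neq0$.

Now take $\beta=e_2$ and two samples. With probability $1/8$ they are the last two points, and the error becomes $(e_2-e_1)/2$. Hence $F(2)\ge\frac12>F(0)$, and Theorem~\ref{thm:one} fails for general input distributions.

\section{Related Work}
The closest work is \citet{mahdaviyeh}, discussed above. \citet{banayeeanzade} derive formulas for replay when all tasks have isotropic Gaussian inputs and differ in their targets. \citet{he} study the amount of rehearsal in Gaussian regression tasks, and \citet{ding} analyze replay in a feature learning model. \citet{bindra} give a condition on a replay set under which a linear network preserves its untouched modes. To our knowledge, no earlier work characterizes the pairs of task subspaces for which replay is benign.

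For general covariances, the risk of ridge and minimum-norm regression is known through deterministic approximations \citep{hastie,cheng}, and exactly for a determinantal surrogate of the design \citep{derezinski}. These formulas suggest the threshold $\bar c\approx2c_1$ in high dimensions. They do not give an exact criterion, or monotonicity at every sample size, for independent samples. \citet{nakkiran} and \citet{patil} study monotonicity when the ridge penalty is tuned to the target. Theorem~\ref{thm:one} concerns the unpenalized estimator and all targets at once.

Exact formulas related to \eqref{eq:curve} are known for other quantities. \citet{gao} found the law of the quadratic form $\xi$ used below for complex Gaussian matrices. \citet{recher} wrote the eigenvalue density of a real correlated Wishart matrix as a double integral. Our proofs use three classical devices: a random rotation of the samples \citep{wijsman}, a change of variables of Kac--Rice type \citep{azais}, and single sign change arguments \citep{karlin}.

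\section{Conclusion}
For two linear tasks, the principal angles determine exactly whether replay can increase forgetting. With random samples it is enough to check a single sample, and the full curve is available when that check fails.

Two questions remain open. When $H_*<0$, we do not know whether the values of $m$ that are harmful for some target always form an interval. We also have no characterization for long task sequences in which samples from several earlier tasks are replayed at every step.

\appendix
\section{Additional Background and Definitions}\label{app:reduction}
\subsection{Replay as regression}
Every $w$ that fits the second task has the form $w_2+u$ with $u$ in the range of $P_2$. Since $w_2-w_1$ is orthogonal to that range, $\|w-w_1\|^2=\|w_2-w_1\|^2+\|u\|^2$. Let $X$ have rows $(P_2x_a)^\top$. Then $u$ solves a ridge or minimum-norm problem with design $X$ and response $X\beta$, so
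\begin{equation}\label{eq:error}
w^*-\tilde w=\beta-X^\top(\lambda I+XX^\top)^+X\beta .
\end{equation}
An error $h$ in the range of $P_2$ has forgetting $h^\top Ch$. The rows of $X$ lie in the range of $C$, so the part of $\beta$ in the kernel of $C$ plays no role. For standard random replay with $m\ge p$, the rows span the range of $C$ almost surely, and forgetting is zero. In all arguments about random replay we therefore assume $m\ge1$, and that $\lambda>0$ or $m<p$.

\subsection{Derivation of Equation~\eqref{eq:decomp}}
In the basis $v_1,\dots,v_p$, the columns of $X$ are $\sqrt{c_j}\,g_j$ with independent $g_j\sim\N(0,I_m)$. Their law is invariant under changing the sign of any column. Hence the quadratic form $\beta\mapsto F(m)$ is diagonal, which is \eqref{eq:decomp}.

Fix $i$. Let $g=g_i$, let $Z$ have the columns $(g_j)_{j\ne i}$, and define
\[
\Gamma=\diag(c_j)_{j\ne i},\quad K=\lambda I+Z\Gamma Z^\top,\quad \alpha=K^{-1}g,\quad \xi=\alpha^\top K\alpha,\quad \omega=\|\Gamma Z^\top\alpha\|^2 .
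\]
The matrix $K$ is almost surely invertible. Take $\beta=v_i$ in \eqref{eq:error}. By the Sherman--Morrison formula, coordinate $i$ of the error is $1/(1+c_i\xi)$, and coordinate $j\neq i$ is $-\sqrt{c_ic_j}\,g_j^\top\alpha/(1+c_i\xi)$. Therefore
\begin{equation}\label{eq:phi}
A_i(m)=\varphi_m(c_i),\qquad\text{where}\qquad \varphi_m(c)=\E\,\frac{1+\omega}{(1+c\xi)^2}.
\end{equation}
The function $\varphi_m$ depends on $\Gamma$ but not on $c_i$. It is non-increasing in $c$. It is finite for $c>0$, because $\omega\le c_p\xi$.

\section{Proofs}
We repeatedly use Chebyshev's covariance inequality in the following form: multiplying a density on $\R$ by a non-increasing function and renormalizing cannot increase the mean of a non-decreasing function.

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}
The map $P_2$ sends the first task's subspace onto the range of $C$. So the projected samples can span any subspace $V$ of that range. Let $Q=I-\Pi_V$, where $\Pi_V$ projects onto $V$. By \eqref{eq:error}, forgetting after replay is $\beta^\top QCQ\beta$.

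\paragraph{Part (a).}
Suppose that $c_j\ne c_k$ are both less than one. In the plane of $v_j$ and $v_k$, pick a vector $u\neq0$ that is not an eigenvector, and let $V$ be the line in that plane orthogonal to $u$. If replay were harmless, $C-QCQ$ would be positive semidefinite on the plane. Its quadratic form vanishes at $u$, so $Cu=QCu$. This is a multiple of $u$, a contradiction.

Now suppose that all eigenvalues less than one equal $c_1$. If there are none, forgetting is always zero and the condition holds. Otherwise $\beta$ ranges over the eigenspace of $c_1$, and
\[
\beta^\top QCQ\beta-\beta^\top C\beta=(\Pi_V\beta)^\top(C-2c_1I)(\Pi_V\beta).
\]
This is never positive if $c_p\le2c_1$. If $c_p>2c_1$, it is positive for a line $V$ that is close to $v_p$ and not orthogonal to $\beta$.

\paragraph{Part (b).}
Since $\E\beta\beta^\top=P_2-C$, the averaged forgetting is $\tr f(QCQ)$ with $f(x)=x(1-x)$. We have
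\begin{equation}\label{eq:window}
\tfrac14-f(c_1)-f(c_p)=\tfrac14\cos\big(2(\theta_p+\theta_1)\big)\cos\big(2(\theta_p-\theta_1)\big).
\end{equation}
When $c_1<\frac12<c_p$, the first cosine is negative. In that case \eqref{eq:window} is positive exactly when $\theta_p-\theta_1>\pi/4$.

Suppose that $\theta_p-\theta_1>\pi/4$. Then $c_1<\frac12<c_p$, and the plane of $v_1$ and $v_p$ contains a unit vector $u$ with $u^\top Cu=\frac12$. Let $V$ be the line in that plane orthogonal to $u$. Replay replaces the eigenvalues $c_1,c_p$ by $\frac12,0$, so forgetting increases by the amount \eqref{eq:window}.

Suppose that $\theta_p-\theta_1\le\pi/4$, and first let $V$ be a line. By Cauchy interlacing, the positive eigenvalues of $QCQ$ are $\mu_k\in[c_k,c_{k+1}]$ for $k<p$. If all $c_j$ lie on one side of $\frac12$, then $f$ is monotone there and $\sum_kf(\mu_k)\le\sum_jf(c_j)$. Otherwise choose $l$ with $c_l\le\frac12\le c_{l+1}$. Bound $f(\mu_k)$ by $f(c_{k+1})$ for $k<l$, by $\frac14$ for $k=l$, and by $f(c_k)$ for $k>l$. The increase is then at most \eqref{eq:window}, which is not positive. The new angles lie in the same window, so induction on $\dim V$ finishes the proof. \qed

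\subsection{Reduction to one sample}
Fix $c>0$. For a list $\Lambda$ of nonnegative numbers containing at least three copies of $c$, define
\begin{gather*}
\psi_\Lambda(t)=e^{-\lambda t/2}\prod_{\ell\in\Lambda}(1+t\ell)^{-1/2},\qquad
S_\Lambda(t)=2c\lambda+\sum_{\ell\in\Lambda}\frac{\ell(2c-\ell)}{1+t\ell},\\
H(\Lambda)=\frac14\int_0^\infty t\,\psi_\Lambda(t)S_\Lambda(t)\,dt .
\end{gather*}
The integral converges absolutely. For $\lambda=0$ and $c=c_1$ we have $H(\Lambda_*)=H_*$. A direct calculation shows that
\begin{equation}\label{eq:sign}
(1+2ct)S_\Lambda(t)=S_\Lambda(0)+4c^2\lambda t+\sum_{\ell\in\Lambda}\frac{t\ell}{1+t\ell}(2c-\ell)^2,
\end{equation}
which is non-decreasing in $t$.

Let $z_1,z_2,\dots$ be independent $\N(0,I_{p-1})$ vectors, and let $Z_k$ have the first $k$ of them as rows. Set $R_0=\Gamma$ and
\[
R_k=\Gamma-\Gamma Z_k^\top(\lambda I+Z_k\Gamma Z_k^\top)^{-1}Z_k\Gamma
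=R_{k-1}-\frac{R_{k-1}z_kz_k^\top R_{k-1}}{\lambda+z_k^\top R_{k-1}z_k}.
\]
Let $\Lambda_m$ be the list of positive eigenvalues of $R_{m-1}$ in decreasing order, followed by $m+2$ copies of $c$.

\begin{lemma}\label{lem:reduce}
$1-\varphi_m(c)=m\,\E H(\Lambda_m)$.
\end{lemma}
\begin{proof}
The law of $Z$ is invariant under rotations of $\R^m$, and $g$ is independent of $Z$. So we may take $g=\sqrt{\chi}\,e_1$ with $\chi\sim\chi^2_m$. Let $z$ be the first row of $Z$, and let the other rows form $Z_{m-1}$. Put $D=\lambda+z^\top R_{m-1}z$ and $U=z^\top R_{m-1}^2z$. Block inversion gives
\[
(K^{-1})_{11}=1/D,\qquad \Gamma Z^\top K^{-1}e_1=R_{m-1}z/D .
\]
Hence $\xi=\chi/D$ and $\omega=\chi U/D^2$, and
\[
1-\varphi_m(c)=\E\,\frac{\chi\,(2cD+c^2\chi-U)}{(D+c\chi)^2}
=m\,\E\,\frac{2cD+c^2\chi'-U}{(D+c\chi')^2},
\]
where $\chi'\sim\chi^2_{m+2}$. The last step uses the identity $\E[\chi h(\chi)]=m\,\E h(\chi')$.

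Conditionally on $R_{m-1}$, the last fraction has the law of
\[
\frac{2c\lambda+\sum_{\ell\in\Lambda_m}\ell(2c-\ell)\zeta_\ell^2}{\big(\lambda+\sum_{\ell\in\Lambda_m}\ell\zeta_\ell^2\big)^2},
\]
with one independent standard Gaussian $\zeta_\ell$ for each entry of the list. Each term is bounded by a constant times $1/\chi'$, which is integrable. Insert $y^{-2}=\frac14\int_0^\infty te^{-ty/2}dt$ and take the Gaussian expectation. The result is $H(\Lambda_m)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\lambda=0$. Suppose that $\Lambda$ and $\Lambda'$ have the same length and that $c\le\Lambda'\le\Lambda$ entrywise. If $H(\Lambda)\ge0$, then $H(\Lambda')\ge H(\Lambda)$.
\end{lemma}
\begin{proof}
The derivative of $\ell(2c-\ell)/(1+t\ell)$ in $\ell$ is $(2c-2\ell-t\ell^2)/(1+t\ell)^2$. This is not positive for $\ell\ge c$, so $S_{\Lambda'}\ge S_\Lambda$. The ratio $h=\psi_{\Lambda'}/\psi_\Lambda$ is non-decreasing and at least one.

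By \eqref{eq:sign} and $H(\Lambda)\ge0$, there is $t_0\in[0,\infty)$ such that $S_\Lambda\le0$ on $(0,t_0)$ and $S_\Lambda\ge0$ on $(t_0,\infty)$. Thus $h(t)S_\Lambda(t)\ge h(t_0)S_\Lambda(t)$ for all $t>0$, and
\[
H(\Lambda')\ge\frac14\int_0^\infty t\,\psi_\Lambda\, h\,S_\Lambda\,dt\ge h(t_0)H(\Lambda)\ge H(\Lambda).\qedhere
\]
\end{proof}

\subsection{An exact density and its likelihood ratio}
For $z\sim\N(0,I_{p-1})$ and $x>0$, define
\[
\kappa=\lambda+z^\top\Gamma z,\qquad \eta=z^\top\Gamma^2z,\qquad
L_m=\lambda e^{(i)}_{m-1}+\sum_{j\ne i}c_j(1+xc_j)z_j^2\,e^{(ij)}_{m-1}.
\]

\begin{lemma}\label{lem:density}
For every measurable $h\ge0$, we have $\E[(1+\omega)h(\xi)]=\int_0^\infty h(x)\nu_m(x)\,dx$, where
\[
\nu_m(x)=\frac{(m-1)!}{2^{m/2}\,\mathrm{G}(m/2)}\;x^{m/2-1}\;\E_z\Big[e^{-x\kappa/2}\,\kappa^{-1/2}\,(\kappa+x\eta)^{-(m-1)/2}\,L_m\Big]
\]
and $\mathrm{G}$ denotes the gamma function.
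\end{lemma}
\begin{proof}
All integrands are nonnegative, so we may exchange integrals freely. Given $Z$, the vector $\alpha=K^{-1}g$ has density $(2\pi)^{-m/2}\det K\,e^{-\|K\alpha\|^2/2}$. Hence
\begin{equation}\label{eq:kr}
\E[(1+\omega)h(\xi)]=(2\pi)^{-m/2}\int_{\R^m}\E_Z\Big[(1+\omega)h(\xi)\det K\,e^{-\|K\alpha\|^2/2}\Big]d\alpha .
\end{equation}
By rotation invariance, the inner expectation depends only on $\rho=\|\alpha\|$. So take $\alpha=\rho e_1$. Let $z$ be the first row of $Z$, let $Z'$ hold the other rows, and write $x=\rho^2\kappa$. Then $\xi=x$, $\omega=\rho^2\eta$, and
\[
\|K\alpha\|^2=x\kappa+\rho^2\|Z'\Gamma z\|^2,\qquad
\det K=\kappa\det(\lambda I+Z'MZ'^\top),
\]
where $M=\Gamma-\Gamma zz^\top\Gamma/\kappa$.

Condition on $z$. The weight $e^{-\rho^2\|Z'\Gamma z\|^2/2}$ has mean $(1+\omega)^{-(m-1)/2}$. Under the normalized weight, the rows of $Z'$ are independent $\N(0,W)$ vectors, where $W^{-1}=I+\rho^2\Gamma zz^\top\Gamma$. By the Cauchy--Binet formula, a principal minor of $Z'MZ'^\top$ of order $k$ then has mean $k!\,[t^k]\det(I+tMW)$. Here $[t^k]$ extracts the coefficient of $t^k$. Summing over principal minors, the weighted mean of $\det(\lambda I+Z'MZ'^\top)$ is
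\[
(m-1)!\;[t^{m-1}]\;e^{\lambda t}\det(I+tMW).
\]
We have $\det W=1/(1+\omega)$ and $W^{-1}+tM=I+t\Gamma+\frac{x-t}{\kappa}\Gamma zz^\top\Gamma$. The matrix determinant lemma gives
\[
\kappa(1+\omega)\det(I+tMW)=\det(I+t\Gamma)\Big(\lambda+\sum_{j\ne i}\frac{c_j(1+xc_j)z_j^2}{1+tc_j}\Big).
\]
Multiplying the right side by $e^{\lambda t}$ and extracting $[t^{m-1}]$ yields $L_m$. So the inner expectation in \eqref{eq:kr} equals
\[
(m-1)!\;\E_z\big[h(x)\,e^{-x\kappa/2}(1+\omega)^{-(m-1)/2}L_m\big].
\]
Finally, use polar coordinates and change variables from $\rho$ to $x$ at fixed $z$. The measure $(2\pi)^{-m/2}d\alpha$ becomes $\kappa^{-m/2}x^{m/2-1}dx/(2^{m/2}\mathrm{G}(m/2))$, and $1+\omega=(\kappa+x\eta)/\kappa$.
\end{proof}

\begin{lemma}\label{lem:mlr}
Let $\lambda=0$ and $1\le m<p-1$. Then $\varphi_{m+1}(c)/\varphi_m(c)$ is non-increasing in $c>0$.
\end{lemma}
\begin{proof}
In Lemma~\ref{lem:density}, substitute $z_j=\zeta_j/\sqrt{1+xc_j}$. The factor $e^{-x\kappa/2}$ makes $\zeta$ a standard Gaussian vector and contributes $\det(I+x\Gamma)^{-1/2}$. After the substitution,
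\[
\kappa+x\eta=\sum_jc_j\zeta_j^2,\qquad L_m=\sum_jc_j\zeta_j^2e^{(ij)}_{m-1},\qquad \kappa=\sum_j\frac{c_j\zeta_j^2}{1+xc_j}=:Y_x ,
\]
with sums over $j\ne i$. The first two quantities do not depend on $x$. So there is a positive function $b_m$ such that
\[
\nu_m(x)=x^{m/2-1}\det(I+x\Gamma)^{-1/2}J_m(x),\qquad J_m(x)=\E\big[b_m(\zeta)\,Y_x^{-1/2}\big].
\]
Now $Y_x$ is non-increasing in $x$, and $xY_x$ is non-decreasing. Hence $J_m(x)$ and $\sqrt x/J_m(x)$ are both non-decreasing. They are finite and positive, since $0<\varphi_m(c)<\infty$. It follows that
\[
\frac{\nu_{m+1}(x)}{\nu_m(x)}=J_{m+1}(x)\cdot\frac{\sqrt x}{J_m(x)}
\]
is non-decreasing. The ratio $\varphi_{m+1}(c)/\varphi_m(c)$ is the mean of this function under the density proportional to $\nu_m(x)(1+cx)^{-2}$. Increasing $c$ to $c'$ multiplies that density by the non-increasing function $(1+cx)^2/(1+c'x)^2$. Chebyshev's inequality gives the claim.
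\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
Take $\lambda=0$ and $c=c_1$. Clearly (i) implies (ii), and (ii) implies (iii).

\paragraph{(iii) implies (iv).}
If all $c_j$ are equal, the integrand in \eqref{eq:test} is positive. Otherwise $p\ge2$ and $c_1<1$, so some target has $\beta$ proportional to $v_1$. Then (iii) gives $A_1(1)\le1$. For $i=1$ and $m=1$, the list $\Lambda_1$ is a reordering of $\Lambda_*$. Lemma~\ref{lem:reduce} gives $H_*=1-A_1(1)\ge0$.

\paragraph{(iv) implies (i).}
For $p=1$ there is nothing to prove. Otherwise fix any $i$, and form $\Gamma$, $\varphi_m$ and $\Lambda_m$ for this $i$, keeping $c=c_1$. Up to order, $\Lambda_1$ is obtained from $\Lambda_*$ by lowering the entry $c_i$ to $c_1$.

The matrix $R_m$ is obtained from $R_{m-1}$ by subtracting a positive semidefinite matrix of rank one, and its rank is almost surely one less. By interlacing, the $a$th largest eigenvalue of $R_m$ lies between the $(a+1)$th and the $a$th largest eigenvalues of $R_{m-1}$. By induction, all positive eigenvalues of $R_m$ are at least $c_1$. The eigenvalue that is lost is replaced in $\Lambda_{m+1}$ by a new copy of $c_1$. So all the lists have length $p+2$, and $c_1\le\Lambda_{m+1}\le\Lambda_m$ entrywise.

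Repeated use of Lemma~\ref{lem:lower} now gives, almost surely,
\[
0\le H_*\le H(\Lambda_1)\le H(\Lambda_2)\le\dots\le H(\Lambda_{p-1}).
\]
By Lemma~\ref{lem:reduce}, $\varphi_m(c_1)=1-m\,\E H(\Lambda_m)$ is non-increasing for $1\le m<p$, and it is at most $1-mH_*$. Since $c_i\ge c_1$,
\[
A_i(m)=\varphi_m(c_i)\le\varphi_m(c_1)\le1-mH_* .
\]
In particular, $A_i(1)\le A_i(0)$. For $1\le m<p-1$, Lemma~\ref{lem:mlr} gives
\[
\frac{A_i(m+1)}{A_i(m)}=\frac{\varphi_{m+1}(c_i)}{\varphi_m(c_i)}\le\frac{\varphi_{m+1}(c_1)}{\varphi_m(c_1)}\le1 .
\]
For $m\ge p-1$ we have $A_i(m+1)=0$. Thus every $A_i$ is non-increasing. Equation~\eqref{eq:decomp} gives (i) and the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}\label{app:curve}
\paragraph{The formula.}
By \eqref{eq:phi} and Lemma~\ref{lem:density}, $A_i(m)=\int_0^\infty(1+c_ix)^{-2}\nu_m(x)\,dx$. Let $m\ge2$, and insert
\[
(\kappa+x\eta)^{-(m-1)/2}\kappa^{-1/2}
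=\frac{\int_0^\infty\!\int_0^\infty u^{(m-3)/2}v^{-1/2}e^{-u(\kappa+x\eta)/2-v\kappa/2}\,du\,dv}{2^{m/2}\sqrt\pi\,\mathrm{G}((m-1)/2)} .
\]
The duplication formula $\mathrm{G}(\frac m2)\mathrm{G}(\frac{m-1}2)=2^{2-m}\sqrt\pi\,(m-2)!$ shows that the constants multiply to $(m-1)/(4\pi)$.

At fixed $x$, change variables to $s=(x+u+v)/2$ and $\delta=\sqrt{xu}$. Put $x_\pm=s\pm\sqrt{s^2-\delta^2}$. The domain becomes $0<\delta<s$ and $x_-<x<x_+$, and
\[
x^{m/2-1}u^{(m-3)/2}v^{-1/2}\,du\,dv\,dx=\frac{4\delta^{m-2}\,dx\,ds\,d\delta}{\sqrt{(x-x_-)(x_+-x)}} .
\]
The integral over $x$ is thus $\pi$ times an expectation $\E_x$ under the arcsine law on $[x_-,x_+]$.

The exponential factors combine to $e^{-s\kappa-\delta^2\eta/2}$. Its mean over $z$ is $e^{-\lambda s}\prod_{l\ne i}q_l^{-1/2}$, and an additional factor $z_j^2$ divides this mean by $q_j$. Therefore
\[
A_i(m)=(m-1)\int_0^\infty\!\delta^{m-2}\!\int_\delta^\infty\! e^{-\lambda s}\prod_{l\ne i}q_l^{-1/2}\;
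\E_x\frac{\lambda e^{(i)}_{m-1}+\sum_{j\ne i}c_je^{(ij)}_{m-1}(1+xc_j)/q_j}{(1+c_ix)^2}\,ds\,d\delta .
\]
For the arcsine law, $\E_x(1+c_ix)^{-1}=q_i^{-1/2}$. Differentiating in $c_i$ gives
\[
\E_x\frac{x}{(1+c_ix)^2}=\frac{s+c_i\delta^2}{q_i^{3/2}},\qquad\text{and hence}\qquad
\E_x\frac1{(1+c_ix)^2}=\frac{1+c_is}{q_i^{3/2}} .
\]
This proves \eqref{eq:curve}. For $m=1$ only the integral over $v$ is needed, so $u=\delta=0$. The constant is $1/(2\pi)$ and the measure is $2\,dx\,ds/\sqrt{x(2s-x)}$. The same calculation then gives the inner integral at $\delta=0$.

\paragraph{The ordering.}
Since $q_j=(1+c_jx_+)(1+c_jx_-)$, the integrand of \eqref{eq:curve} is a weight that does not depend on $i$, multiplied by
\[
\lambda e^{(i)}_{m-1}B(c_i,0)+\sum_{j\ne i}c_je^{(ij)}_{m-1}B(c_i,c_j),\qquad
B(a,b)=\frac12\sum_{\pm}\frac1{(1+ax_\pm)(1+bx_\mp)} .
\]
The function $B$ is symmetric and non-increasing in each argument. Let $i<l$. Then $e^{(i)}_{m-1}\ge e^{(l)}_{m-1}$, and $e^{(ij)}_{m-1}\ge e^{(lj)}_{m-1}$ for $j\ne i,l$. So these terms are at least as large for $i$ as for $l$. The one remaining term is $e^{(il)}_{m-1}B(c_i,c_l)$, multiplied by $c_l$ in $A_i(m)$ and by $c_i$ in $A_l(m)$. Hence $A_i(m)\ge A_l(m)$. \qed

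\subsection{Proof of Proposition~\ref{prop:weight}}\label{app:weight}
Take $c=c_1$, and let $f(\ell)=\ell(2c-\ell)$. This function is at most $c^2$, nonnegative on $[0,c]$, and decreasing on $[c,\infty)$.

\paragraph{The benign case.}
Fix $i$ and $m$. We have $0\preceq R_{m-1}\preceq\Gamma$, and $\Gamma-R_{m-1}$ has rank at most $m-1$. So at most $m-1$ eigenvalues of $R_{m-1}$ are below $c$. Pair the sorted eigenvalues $\mu$ of $R_{m-1}$ with the sorted eigenvalues $\gamma$ of $\Gamma$. If $\mu\ge c$, then $f(\mu)\ge f(\gamma)$. Otherwise $f(\mu)\ge0\ge f(\gamma)-c^2$. Thus
\[
S_{\Lambda_m}(0)\ge2c\lambda+\sum_{j\ne i}f(c_j)-(m-1)c^2+(m+2)c^2\ge2c(\lambda+\tau_1)-\tau_2\ge0 .
\]
By \eqref{eq:sign}, $S_{\Lambda_m}$ is nonnegative everywhere. Lemma~\ref{lem:reduce} gives $A_i(m)\le\varphi_m(c)\le1$.

\paragraph{The harmful case.}
The hypothesis forces $r>4$ and $c_p>2c_1$. So some target has $\beta$ proportional to $v_1$, and by Lemma~\ref{lem:reduce} it suffices to show that $H(\Lambda_*)<0$. Write $\psi$ and $S$ for the functions of this list. Then
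\[
S(t)\le2c(\lambda+\tau_1)-\frac{\tau_2}{1+tc_p},\qquad
-\frac{2\psi'(t)}{\psi(t)}=\lambda+\sum_{\ell\in\Lambda_*}\frac{\ell}{1+t\ell}\ge\frac{rc_p}{1+tc_p}.
\]
The second inequality says that $\psi(t)(1+tc_p)^{r/2}$ is non-increasing. By Chebyshev's inequality, the mean of $1/(1+tc_p)$ under the density proportional to $t\psi(t)$ is at least
\[
\frac{\int_0^\infty t(1+tc_p)^{-r/2-1}dt}{\int_0^\infty t(1+tc_p)^{-r/2}dt}=1-\frac4r .
\]
So the mean of $S$ under that density is at most $(\lambda+\tau_1)\big(2c-(1-4/r)\bar c\big)$, which is negative. \qed

\end{document}
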